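# Detection Delay and a Half-Logarithmic Regret Barrier for Gaussian Process Bandits Under Regime Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit that executes child orders must learn how rewards depend on market features, and must notice when this dependence changes. This paper shows that a prior which is quick to learn is slow to reveal a change. We consider finitely many actions, i.i.d. features, and Gaussian noise. Each regime is an independent draw from a known, centred multi-task Gaussian process with a continuous kernel and information gain $\Gamma$. Every test whose false-alarm probability is bounded away from one misses a change for $n$ rounds with probability at least $\exp(-(1+o(1))\Gamma(n))$. Hence the exponential delay tail in Cartea, Drissi, and Palmari (2025) is incompatible with false-alarm control, for every kernel. For uniform features on $[0,1]^m$ and a miss probability polynomially small in the horizon $T$, the optimal delay has order $(\log T)^{1+2\nu/m}$ for the Matérn kernel. For the squared exponential kernel, we find the exact asymptotics of its logarithm. The same conflict limits regret. For every prior under which the actions differ, the optimal regret at confidence $1-1/T$ is at least $H(T)^{1-o(1)}$ along a sequence of horizons, where $H(H(T))=\log T$. In particular, no such prior admits polylogarithmic regret at this confidence. For two actions, we construct a stationary kernel and a policy whose regret is at most $H(T)^{1+o(1)}$ in every regime, with unknown change points.

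**Keywords:** Gaussian processes, contextual bandits, change point detection, information gain, lower bounds

## 1 Introduction

The tactical layer of an execution algorithm decides when and where to send each child order. Cartea, Drissi, and Palmari (2025), henceforth CDP, model this layer as a contextual bandit whose rewards follow a multi-task Gaussian process (MTGP). Their algorithm restarts when a likelihood ratio (LR) test concludes that the rewards come from a new draw of the prior. Over $T$ rounds and $\ell$ regimes, their high-probability regret bound has order

$$\sqrt{\ell\,T\,\gamma_T\log T}+\ell\,L_{\rm det}(T),\tag{1}$$

where $\gamma_T$ is the maximal information gain and $L_{\rm det}(T)=O(\log T)$ is a budget for the detection delay.

We ask how far (1) can be improved by a better test, a better policy, or a better kernel. The answer rests on a link between its two terms: the best delay budget is the inverse of the information gain, evaluated at a multiple of $\log T$. Throughout, the features are i.i.d. and the regimes are independent draws from a known centred prior with a continuous kernel.

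Our first contribution is to establish this link. We bound from below the probability that a change goes unnoticed, for every policy and every test that controls false alarms (Theorem 1). The bound rules out a logarithmic delay budget. Under a growth condition that standard kernels satisfy, we obtain a matching delay from the LR statistic of CDP, with random actions and a longer window (Theorem 2). This gives the optimal delay for the linear, Matérn, and squared exponential (SE) kernels with uniform features (Corollary 1).

Our main result concerns regret. A large information gain makes learning expensive. A small information gain makes it likely that the actions are nearly tied at almost all feature values, which is also expensive. At confidence $1-1/T$, the two costs balance at a function $H$ with $H(H(T))=\log T$. This half-logarithm exceeds every power of $\log T$ and is smaller than every power of $T$. If the actions differ, no prior and no policy keep the regret below $H(T)^{1-\eta}$ for a fixed $\eta>0$ and all large $T$, even in a stationary market (Theorem 3). Conversely, for two actions, we construct a stationary kernel on $[0,1]$ for which a greedy policy has regret at most $H(T)^{1+o(1)}$ per regime (Theorem 4). The policy knows neither the number nor the location of the changes.

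**Literature review** Regret bounds in terms of information gain originate in Srinivas et al. (2010) and Krause and Ong (2011); Janz et al. (2026) give sharp rates for $\gamma_T$. For worst-case rewards in a ball of a reproducing kernel Hilbert space, Ma and Scarlett (2026) prove a lower bound for general kernels, and Cai and Scarlett (2024) treat time-varying rewards. These lower bounds are larger for richer kernels. Our barrier also requires a bound that moves in the opposite direction. Lai (1987) and Atsidakou et al. (2023) show that expected Bayesian regret can be polylogarithmic. Fan and Glynn (2021) and Simchi-Levi et al. (2023) study regret tails for fixed reward distributions, where the tail depends on how much the policy explores. Here the tail comes from the prior and affects every policy.

The closest work on delay is Huang and Veeravalli (2024), whose criterion we adapt. They show that the optimal high-probability delay has order $\log T$ when the laws before and after the change are known. Gafni et al. (2026) obtain a logarithmic cost per change when tracking a scalar mean. Caldarelli et al. (2022) study LR tests for Gaussian processes, and Avanesov (2019) analyses a two-window marginal likelihood ratio for fixed regression functions. To our knowledge, the optimal delay under redraws from the prior and the half-logarithmic barrier are new. Half-iterates of the exponential are classical (Kneser, 1950) and also occur in circuit complexity (Miltersen et al., 1999).

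Our proofs use several known ideas. Theorem 1 adapts the converse for testing against independence (Ahlswede and Csiszár, 1986), in the one-shot form of Polyanskiy et al. (2010). Theorem 2 follows the testing method of Schwartz (1965). Exponential tilting is standard for Gaussian small-ball probabilities (Nazarov and Petrova, 2023). Theorem 4 draws on margin arguments (Goldenshluger and Zeevi, 2013), greedy learning with symmetric features (Bastani et al., 2021), adaptive windows (Goldenshluger and Nemirovski, 1997), and lacunary series (Zygmund, 1959).

Section 2 describes the model. Section 3 studies detection and Section 4 studies regret. Section 5 concludes, and the appendices contain the proofs.

## 2 Regime-switching markets

### 2.1 The model

There are $N$ actions. The features $x_1,x_2,\dots$ are i.i.d. with law $\Pi$, whose support $\mathcal X\subset\mathbb R^m$ is compact. At time $t$, the investor sees $x_t$, chooses an action $a_t$, and receives

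$$y_t=f_t(a_t,x_t)+\varepsilon_t,$$

where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The change points $0=b_0<b_1<\dots<b_\ell=T$ are deterministic and unknown, and $f_t=f^{(j)}$ for $b_{j-1}<t\le b_j$.

The functions $f^{(j)}$ are independent of each other, of the features, and of the noise. Each is a centred Gaussian process with covariance

$$K^{\mathcal A}_{a,a'}\,k(x,x').\tag{2}$$

The kernel $k$ is continuous and nonzero, with $k(x,x)\le1$. The matrix $K^{\mathcal A}$ is positive semi-definite, has diagonal entries at most one, and has rank $N_0\ge1$. This is the prior of CDP, and independent redraws are the alternative hypothesis of their test.

The regret is

$$R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_af_t(a,x_t)-f_t(a_t,x_t).$$

A policy may be randomised and may depend on $T$, $\Pi$, $\sigma$, and the prior. Constants $c,C>0$ may depend on the model and on parameters declared fixed. They never depend on $T$, the policy, or the change points.

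### 2.2 Information gain

Let $k(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$ be the Mercer expansion in $L^2(\Pi)$, with $\lambda_1\ge\lambda_2\ge\cdots$. Define

$$\Gamma(s)=\frac{N_0}2\sum_i\log\Big(1+\frac{s\lambda_i}{\sigma^2}\Big),\qquad s\ge0.\tag{3}$$

Up to constant factors, $\Gamma(n)$ is the expected information gain from $n$ rounds of uniformly random actions; see Appendix A. The function $\Gamma$ is concave and strictly increasing. Since $\lambda_1>0$ and $\sum_i\lambda_i\le1$,

$$\tfrac12\log s-O(1)\le\Gamma(s)=o(s)\qquad\text{as }s\to\infty.\tag{4}$$

## 3 Detection speed

Section 3.1 gives a lower bound for all tests, Section 3.2 analyses the LR test, and Section 3.3 compares the two. We write $\mathbb P_\infty$ for the market with no change and $\mathbb P_b$ for the market with a single change after round $b$. An *alarm* is a stopping time $\tau$ of the investor's observations.

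### 3.1 The probability of a missed change

**Theorem 1.** *Let $b,n\ge1$ and $\alpha\in(0,1)$. For every policy and every alarm with $\mathbb P_\infty[\tau\le b+n]\le\alpha$,*

$$\mathbb P_b[\tau>b+n]\ \ge\ \frac{1-\alpha}2\exp\left(-\Gamma(n)-\sqrt{\frac{(4+N_0/\sigma^2)\,\Gamma(n)}{1-\alpha}}\right).\tag{5}$$

The proof is in Appendix B.1. It remains valid if the investor is told the pre-change reward function and the date $b$.

By (4), the right-hand side of (5) is $e^{-o(n)}$. Thus, in this model, a test that satisfies the false-alarm bound (29) of CDP cannot satisfy their delay bounds (22) or (23). Their regret analysis uses both types of guarantee for one test. The obstruction is that all post-change rewards share a single draw of the prior, and this draw may resemble the old one. A positive mean for the LR statistic does not make that event exponentially rare.

### 3.2 The LR test with a longer window

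Let the actions be i.i.d. uniform. At time $t\ge2p$, let $\overline{\boldsymbol y}$ contain the last $p$ rewards and $\underline{\boldsymbol y}$ the $p$ rewards before them. The statistic of CDP is

$$\mathcal R_t=2\log\frac{\mathsf p(\overline{\boldsymbol y})}{\mathsf p(\overline{\boldsymbol y}\mid\underline{\boldsymbol y})},$$

where $\mathsf p$ is the density under a single MTGP draw, given the actions and features. Set

$$\tau=\inf\{t\ge2p:\ \mathcal R_t\ge2\log(T/\alpha)\}.\tag{6}$$

The next assumption excludes information gains that grow almost linearly.

**Assumption 1.** *For every $\epsilon>0$ there is $C\ge1$ such that $\Gamma(Cs)\le\epsilon\,C\,\Gamma(s)$ for all large $s$.*

**Theorem 2.** *Let Assumption 1 hold, and fix $\alpha\in(0,1)$ and $\beta,\eta>0$. There is $C$ such that, for all large $T$, the alarm (6) with uniform actions and window $p=\lceil C\,\Gamma^{-1}((1+\eta)\beta\log T)\rceil$ satisfies*

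$$\mathbb P_\infty[\tau\le T]\le\alpha\qquad\text{and}\qquad\mathbb P_b[\tau>b+p]\le T^{-\beta}\quad\text{for all }b\ge p.$$

The proof is in Appendix B.2.

### 3.3 Optimal delay budgets

Fix $\alpha\in(0,1)$ and $\beta>0$. Let $L^\star(T)$ be the least positive integer $L\le T/2$ for which some policy and alarm satisfy

$$\mathbb P_\infty[\tau\le T]\le\alpha\qquad\text{and}\qquad\mathbb P_b[\tau>b+L]\le T^{-\beta}\quad\text{for all }L\le b\le T-L.$$

Set $L^\star(T)=\infty$ if there is no such integer. Inequality (23) of CDP corresponds to $\beta=2$.

**Corollary 1.** *Fix $\eta\in(0,1)$. For all large $T$,*

$$\Gamma^{-1}\big((1-\eta)\beta\log T\big)\ \le\ L^\star(T)\ \le\ C\,\Gamma^{-1}\big((1+\eta)\beta\log T\big).\tag{7}$$

*The upper bound requires Assumption 1 and that its value be at most $T/2$. For uniform features on $[0,1]^m$, the following hold.*

*(i) For the linear kernel $x^\top x'/m$, we have $L^\star(T)=T^{2\beta/(mN_0)+o(1)}$ if $mN_0>2\beta$. If $mN_0<2\beta$, then $L^\star(T)=\infty$ for large $T$.*

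*(ii) For the Matérn kernel with smoothness $\nu$, we have $L^\star(T)\asymp(\log T)^{1+2\nu/m}$.*

*(iii) For the SE kernel,*

$$\log L^\star(T)\sim\left(\frac{2\beta\,m!}{N_0\,(m+1)^{m-1}}\,\log T\,(\log\log T)^m\right)^{1/(m+1)}.$$

The proof is in Appendix B.3. As an example, take the SE kernel, one feature, two actions with opposite rewards (so $N_0=1$), and $\beta=2$. The optimal budget is then $\exp\big((2+o(1))\sqrt{\log T\log\log T}\big)$.

## 4 Regret and the half-logarithm

By (7), the two quantities in (1) cannot both be small. This section shows that the restriction also applies to regret itself, whether or not the policy uses a test.

### 4.1 The half-logarithm

Define $S(x)=x$ on $[0,1]$ and $S(x)=1+S(\log x)$ for $x\ge1$. This is an increasing bijection of $[0,\infty)$. Set

$$H(x)=S^{-1}\big(S(x)-\tfrac12\big),\qquad x\ge\tfrac12.$$

Then $H(H(x))=\log x$ for $x\ge1$. By Lemma 3 in Appendix A, for all fixed $C,\epsilon>0$ and large $T$,

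$$\exp\big((\log\log T)^C\big)\le H(T)\le\exp\big((\log T)^\epsilon\big).$$

### 4.2 A lower bound for every prior

Let $\rho(T)$ be the infimum of the numbers $z$ for which some policy satisfies

$$\mathbb P[R(T)>\ell z]\le1/T\qquad\text{for every sequence of change points.}$$

Thus $\rho(T)$ is the best regret per regime at confidence $1-1/T$. We exclude only the case in which all actions have the same reward.

**Assumption 2.** *There are actions $a,a'$ with $K^{\mathcal A}_{a,a}+K^{\mathcal A}_{a',a'}>2K^{\mathcal A}_{a,a'}$.*

**Theorem 3.** *Let Assumption 2 hold and define*

$$\Psi(T)=\max\Big\{\Gamma(T),\ \sqrt{\min\{T,\ \Gamma^{-1}(\tfrac12\log T)\}}\Big\}.$$

*There is $c>0$ such that, for all large $T$ and every policy,*

$$\mathbb P_\infty[R(T)>c\,\Psi(T)]>1/T.\tag{8}$$

*Moreover, $\Psi(\Psi(T)^2)\ge\frac13\log T$ for large $T$, and*

$$\limsup_{T\to\infty}\frac{\log\rho(T)}{\log H(T)}\ \ge\ \limsup_{T\to\infty}\frac{\log\Psi(T)}{\log H(T)}\ \ge\ 1.\tag{9}$$

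The proof is in Appendix B.4. The first term of $\Psi$ is the cost of learning a typical draw. The second is the cost of a rare draw in which the actions are nearly tied.

When regimes switch often, rare draws do occur. Consider $n$ regimes of $n$ rounds each, and apply (8) to each regime conditionally on the past. With probability at least $1-1/e$, some regime has regret above $c\,\Psi(n)$. This holds even if the change points are announced.

### 4.3 A kernel that attains the bound

Let the features be uniform on $[0,1]$, and label two actions by $\pm1$. They may represent trading at the start or at the end of a time slice.

**The kernel** Lemma 3 gives $\log H(s^j)\sim\log H(s)$ for each fixed $j$. Choose integers $1=U_1<U_2<\cdots$ such that $H(s^j)\le H(s)^{1+1/j}$ whenever $j\ge2$ and $s\ge U_j$. For positive integers $s$ and $i$, define

$$D(s)=\lceil H(s^j)\rceil\ \text{ if }U_j\le s<U_{j+1},\qquad s_i=\min\{s:D(s)\ge i\}.$$

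The function $D$ is nondecreasing and satisfies $H(s)\le D(s)=H(s)^{1+o(1)}$. Since $i\le D(s_i)=s_i^{o(1)}$, the sequence $s_i$ grows faster than every power of $i$. Let

$$k(x,x')=\sum_{i\ge1}\mu_i\cos\big(2\pi q_i(x-x')\big),\qquad\mu_i=\frac{1/s_i}{\sum_j1/s_j},\qquad q_i=3^{3^i}.\tag{10}$$

This Weierstrass-type kernel is continuous and stationary, and $k(x,x)=1$. Its eigenfunctions are $\psi_{2i-1}(x)=\sqrt2\cos(2\pi q_ix)$ and $\psi_{2i}(x)=\sqrt2\sin(2\pi q_ix)$, both with eigenvalue $\mu_i/2$.

**The policy** Let $d=D(T^8)$. At time $t$, the investor proceeds as follows.

1. For $j\le2d$ and $1\le n<t$, she forms the closed interval $I_{t,j}(n)$ with centre $\frac1n\sum_{u=t-n}^{t-1}a_uy_u\psi_j(x_u)$ and radius $(\log T)^2/\sqrt n$.
2. She finds the largest $n$ for which $I_{t,j}(1)\cap\dots\cap I_{t,j}(n)$ is nonempty, and takes its midpoint $\hat\theta_{t,j}$. At $t=1$, she sets $\hat\theta_{1,j}=0$.
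3. She plays the sign of $\hat g_t(x_t)$, where $\hat g_t=\sum_{j\le2d}\hat\theta_{t,j}\psi_j$. A fair coin breaks ties.

**Theorem 4.** *Consider two actions, any $K^{\mathcal A}$ that satisfies Assumption 2, uniform features on $[0,1]$, and the kernel (10). For large $T$ and every sequence of change points, the policy above satisfies, with probability at least $1-1/T$,*

$$\max_{1\le j\le\ell}\ \sum_{t=b_{j-1}+1}^{b_j}r_t\ \le\ H(T)^{1+o(1)},$$

*where the $o(1)$ term does not depend on the change points. For this prior, $\rho(T)=H(T)^{1+o(1)}$.*

The proof is in Appendix B.5. For this kernel, (1) improves to $\ell\,H(T)^{1+o(1)}$, with no condition on the size or spacing of the changes. Together, Theorems 3 and 4 give

$$\min\ \limsup_{T\to\infty}\frac{\log\rho(T)}{\log H(T)}=1,$$

where the minimum is over all models of Section 2 that satisfy Assumption 2.

## 5 Conclusion

The information gain measures the cost of learning a regime, and its inverse measures the time needed to detect a new one. A similar inverse relation holds for regret, so the best high-probability guarantee over all priors in our model is half-logarithmic.

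Three questions remain open. Theorem 2 uses random actions, and we do not determine the best delay under the upper confidence bound policy of CDP. Theorem 3 holds for the SE and Matérn kernels, but we do not claim that it is tight for them. Finally, the kernel (10) is continuous but not smooth, and smooth kernels may face a higher barrier.

## A Preliminary results

**Full feedback** Write $K^{\mathcal A}=MM^\top$ with $M\in\mathbb R^{N\times N_0}$. The rows $M_a$ have norm at most one. A draw from the prior can be written as

$$f(a,x)=M_a\,\xi(x),\qquad\xi(x)=\sum_i\sqrt{\lambda_i}\,Z_i\,\phi_i(x),\tag{11}$$

with independent $Z_i\sim\mathcal N(0,I_{N_0})$. Let $\xi_t$ be the draw in force at time $t$. Let $z_t$ equal $\xi_t(x_t)$ plus independent $\mathcal N(0,\sigma^2I_{N_0})$ noise.

We can generate $y_t$ as $M_{a_t}z_t+\sigma(1-|M_{a_t}|^2)^{1/2}\zeta_t$, with independent standard normal $\zeta_t$. Hence $a_t$ is a function of the features, of $z_1,\dots,z_{t-1}$, and of independent randomness. The same holds for the event $\{\tau>t\}$ once $z_t$ is included. The law of $(x_t,z_t)_t$ does not depend on the policy.

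In the next lemma, part (i) is due to Opper and Vivarelli (1999), and the upper bound in (ii) is due to Seeger et al. (2008).

**Lemma 1.** *Let $w_1,\dots,w_n$ be i.i.d. Consider a kernel with diagonal at most one, Mercer eigenpairs $(\lambda_i,\phi_i)$ for their law, and Gram matrix $\boldsymbol K$. Fix $u>0$. Let $v_t(w)$ be the posterior variance at $w$ after observations at $w_1,\dots,w_t$ with noise variance $1/u$. Set*

$$F=u^{-1}\log\det(I+u\boldsymbol K),\qquad G=u^{-1}\sum_i\log(1+nu\lambda_i).$$

*(i) $\mathbb E\,v_t(w)\ge\sum_i\lambda_i\phi_i(w)^2/(1+tu\lambda_i)$ for every $w$.*

*(ii) $u^{-1}\log(1+u)\,G\le\mathbb EF\le G$.*

*(iii) $\operatorname{Var}F\le\mathbb EF$, and $\log\mathbb Ee^{\theta F}\le(e^\theta-1)\,\mathbb EF$ for all real $\theta$.*

*Proof.* Let $\varphi(w)=(\sqrt{\lambda_i}\phi_i(w))_i$ and $V_t=I+u\sum_{s\le t}\varphi(w_s)\varphi(w_s)^\top$. The operator $\mathbb EV_t$ is diagonal with entries $1+tu\lambda_i$. We have

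$$v_t(w)=\langle\varphi(w),V_t^{-1}\varphi(w)\rangle=\sup_h\{2\langle h,\varphi(w)\rangle-\langle h,V_th\rangle\}.$$

Moving the expectation inside the supremum proves (i).

For the upper bound in (ii), truncate the expansion, use $\det(I+u\boldsymbol K)=\det V_n$ and the concavity of $\log\det$, and apply monotone convergence. For the lower bound, $v_t\le1$ gives

$$F=u^{-1}\sum_{t=1}^n\log\big(1+u\,v_{t-1}(w_t)\big)\ge u^{-1}\log(1+u)\sum_{t=1}^nv_{t-1}(w_t).\tag{12}$$

By (i) and comparison with an integral,

$$\sum_{t=1}^n\mathbb E\,v_{t-1}(w_t)\ge\sum_i\sum_{t=0}^{n-1}\frac{\lambda_i}{1+tu\lambda_i}\ge G.\tag{13}$$

For (iii), let $F_t$ be $F$ computed without $w_t$. Then $F-F_t=u^{-1}\log(1+u\tilde v_t)$, where $\tilde v_t\le v_{t-1}(w_t)$ is the posterior variance at $w_t$ given all other points. By the identity in (12),

$$0\le F-F_t\le1\qquad\text{and}\qquad\sum_t(F-F_t)\le F.$$

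Every nonnegative function of independent variables with these two properties satisfies (iii); see Corollary 3.7 and Theorem 6.12 of Boucheron et al. (2013). □

Let $\bar\Pi$ be the law of $w=(a,x)$ under uniform actions. The eigenvalues of (2) in $L^2(\bar\Pi)$ are the products of the $\lambda_i$ with the eigenvalues of $K^{\mathcal A}/N$. The $N_0$ nonzero eigenvalues of this matrix lie in $[\kappa,1]$ for some $\kappa>0$. For the kernel (2), we therefore have

$$2\,\Gamma(u\kappa\sigma^2n)\le uG\le2\,\Gamma(u\sigma^2n).\tag{14}$$

Take $u=\sigma^{-2}$ and use $\Gamma(\kappa n)\ge\kappa\Gamma(n)$. Then (ii) and (14) justify the interpretation of $\Gamma$ in Section 2.2.

**Lemma 2.** *Let $\boldsymbol f\sim\mathcal N(0,\boldsymbol K)$ and $\boldsymbol y=\boldsymbol f+\boldsymbol\varepsilon$, with independent $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I)$. Set $\imath=\log\big(\mathsf p(\boldsymbol y\mid\boldsymbol f)/\mathsf p(\boldsymbol y)\big)$ and $J=\frac12\log\det(I+\boldsymbol K/\sigma^2)$. Then*

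$$\mathbb E\,\imath=J,\qquad\operatorname{Var}\imath\le2J,\qquad\mathbb E\,e^{\imath}=e^{2J}.$$

*Proof.* Work in an eigenbasis of $\boldsymbol K$, with eigenvalues $k_i$. Then $\imath=J+\frac12\sum_i(X_i^2-Y_i^2)$, where $X_i=y_i/\sqrt{k_i+\sigma^2}$ and $Y_i=\varepsilon_i/\sigma$. These are standard normal with squared correlation $1-t_i$, where $t_i=k_i/(k_i+\sigma^2)$.

The variables $X_i-Y_i$ and $X_i+Y_i$ are independent. Hence $\imath-J$ has the law of $\sum_i\sqrt{t_i}\,W_iW_i'$ for independent standard normal $W_i,W_i'$. The claims follow from $t_i\le\log(1+k_i/\sigma^2)$ and $\mathbb E\exp(\sqrt{t_i}\,W_iW_i')=(1-t_i)^{-1/2}$. □

**Lemma 3.** *For large $x$, $\log H(x)=H(\log x)$. As $x\to\infty$, for each fixed $j>0$,*

$$\log H(x)=o(\log x),\qquad\log\log x=o(\log H(x)),\qquad\log H(x^j)\sim\log H(x).$$

*Proof.* The first claim holds because $\log=H\circ H$. Next, $S'=1$ on $[0,1]$ and $S'(x)=S'(\log x)/x$ for $x\ge1$. By induction, $S'$ is continuous, positive, and nonincreasing, and it tends to zero. For large $x$,

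$$\tfrac12=\int_{H(x)}^xS'(y)\,dy\le S'(\log H(x))\,\log\frac x{H(x)},$$

so $H(x)=o(x)$. This gives $\log H(x)=H(\log x)=o(\log x)$ and $\log\log x=H(\log H(x))=o(\log H(x))$.

Finally, $H'(x)=S'(x)/S'(H(x))$. Applying the recursion for $S'$ twice gives

$$\frac{xH'(x)}{H(x)}=\frac{\log H(x)}{\log x}\cdot\frac{S'(\log\log x)}{S'(\log\log H(x))}\le\frac{\log H(x)}{\log x}\to0.$$

Thus $H(jy)\sim H(y)$ as $y\to\infty$. Take $y=\log x$ to conclude. □

**Lemma 4.** *Let $x$ be uniform on $[0,1]$ and $g(x)=\sum_iA_i\cos(2\pi q_ix+\vartheta_i)$, with $q_i$ as in (10) and summable $A_i\ge0$. Let $z>0$.*

*(i) If the sum is finite, then $\mathbb P[|g(x)|>z\|g\|_2]\le2e^{-z^2/4}$.*

*(ii) If $i_0\ge2$ and $A_i\ge A>0$ for at least three indices $i\ge i_0$, then*

$$\mathbb P[|g(x)|\le z]\le\frac2A\Big(z+2\pi\,q_{i_0-1}^{-2}\sum_iA_i\Big).$$

*Proof.* (i) For $|y|\le1$, convexity gives $e^{sy}\le\cosh s+y\sinh s$. Products of distinct cosines in the sum have mean zero, because $q_i>\sum_{j<i}q_j$. Hence $\mathbb Ee^{\theta g(x)}\le\prod_i\cosh(\theta A_i)\le e^{\theta^2\|g\|_2^2}$, and Chernoff's bound applies.

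(ii) The ternary digits of $x$ are i.i.d. Let $V_i\in[0,1]$ begin with digits $3^i+1,\dots,3^{i+1}$ of $x$ and continue with fresh independent digits. The $V_i$ are i.i.d. uniform, and $V_i$ is within $q_i^{-2}$ of the fractional part of $q_ix$.

Let $x'$ keep only the first $3^{i_0}$ digits of $x$. It is independent of $(V_i)_{i\ge i_0}$, and $q_i|x-x'|\le q_{i_0-1}^{-2}$ for $i<i_0$. Thus $g(x)$ is within $2\pi q_{i_0-1}^{-2}\sum_iA_i$ of

$$Y=\sum_{i<i_0}A_i\cos(2\pi q_ix'+\vartheta_i)+\sum_{i\ge i_0}A_i\cos(2\pi V_i+\vartheta_i).$$

The characteristic function of $\cos(2\pi V_i+\vartheta_i)$ is the Bessel function $J_0$, which satisfies $|J_0(s)|\le\min\{1,|s|^{-1/2}\}$. So the characteristic function of $Y$ is bounded by $\min\{1,|As|^{-3/2}\}$. By Fourier inversion, $Y$ has a density bounded by $3/(\pi A)\le1/A$, and the claim follows. □

## B Proofs

### B.1 Proof of Theorem 1

Use the full-feedback representation. Consider the pre-change function, all features, the auxiliary randomness, and $z_1,\dots,z_b$. Their joint law is the same under $\mathbb P_\infty$ and $\mathbb P_b$.

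Condition on these variables, and let $\boldsymbol K$ be the Gram matrix of $k$ at $x_{b+1},\dots,x_{b+n}$. The $N_0$ components of $(z_{b+1},\dots,z_{b+n})$ are independent. Under $\mathbb P_\infty$, each is the corresponding pre-change component plus noise. Under $\mathbb P_b$, each is $\mathcal N(0,\boldsymbol K+\sigma^2I)$.

Let $\imath=\log(d\mathbb P_\infty/d\mathbb P_b)$ for the joint law of all these variables. Under $\mathbb P_\infty$ and given the features, $\imath$ is a sum of $N_0$ independent copies of the variable in Lemma 2. Its conditional mean is $N_0J=N_0F/(2\sigma^2)$, with $F$ as in Lemma 1 for $u=\sigma^{-2}$. Lemmas 1 and 2 give

$$\mathbb E_\infty\imath\le\Gamma(n),\qquad\operatorname{Var}_\infty\imath\le2\,\mathbb E[N_0J]+\operatorname{Var}(N_0J)\le\Big(2+\frac{N_0}{2\sigma^2}\Big)\Gamma(n).$$

Let $-y$ be the exponent in (5). Chebyshev's inequality gives $\mathbb P_\infty[\imath>y]\le(1-\alpha)/2$. Therefore

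$$\mathbb P_b[\tau>b+n]\ge e^{-y}\,\mathbb P_\infty[\tau>b+n,\ \imath\le y]\ge\tfrac12(1-\alpha)\,e^{-y}.\qquad\square$$

### B.2 Proof of Theorem 2

Let $P_{g,h}$ be the law of $2p$ observations $(w_t,y_t)$ when the first $p$ have reward function $g$ and the last $p$ have reward function $h$. Let $P_1$ be the mixture of $P_{g,h}$ over independent prior draws $g,h$. Let $P_0$ be the mixture of $P_{f,f}$ over one draw $f$. The LR statistic satisfies $e^{\mathcal R/2}=dP_1/dP_0$, so Markov's inequality and a union bound give $\mathbb P_\infty[\tau\le T]\le\alpha$.

Set $\delta=T^{-\beta}$ and $s=\Gamma^{-1}((1+\eta)\log(1/\delta))$. At time $b+p$, the two windows lie on opposite sides of the change. It therefore suffices to show that $P_1[\mathcal R<2\log(T/\alpha)]\le\delta$. Define

$$\Delta=\int\min\{(g-h)^2/\sigma^2,\,1\}\,d\bar\Pi.$$

**Step 1: a test that knows $g$ and $h$.** Let $\chi$ be $(g-h)/\sigma$ clipped to $[-1,1]$, and set

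$$\varphi(w,y)=\chi(w)\,\operatorname{sign}\big(y-\tfrac12(g+h)(w)\big).$$

Let $\Phi$ be the standard normal distribution function. Under reward function $g$,

$$\mathbb E[\varphi\mid w]\ge|\chi|\big(2\Phi(|\chi|/2)-1\big)\ge\chi^2/3.$$

Under $h$, the conditional mean is the negative of that under $g$.

The $p$ variables $\varphi(w_t,y_t)-\varphi(w_{p+t},y_{p+t})$ are i.i.d. under $P_{g,h}$ and under each $P_{f,f}$. They are bounded by $2$ and have variance at most $2\Delta$. Their mean is at least $2\Delta/3$ under $P_{g,h}$ and is zero under $P_{f,f}$. Let $E_{g,h}$ be the event that their sum is at least $p\Delta/3$. Bernstein's inequality gives

$$P_{g,h}[E_{g,h}^c]\le e^{-p\Delta/44},\qquad P_0[E_{g,h}]\le e^{-p\Delta/44}.\tag{15}$$

**Step 2: comparison with the LR test.** Let $\imath=\log(dP_{g,h}/dP_1)$. Under the joint law of $g$, $h$, and the data, $\imath$ is a sum of two independent terms, each as in Lemma 2 given its design. Lemma 1 with $u=\theta=\sigma^{-2}$ and (14) give

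$$\mathbb Ee^\imath=\big(\mathbb Ee^{F/\sigma^2}\big)^2\le e^{C_1\Gamma(p)},\qquad C_1=4\sigma^2(e^{1/\sigma^2}-1).$$

Thus $\mathbb P[\imath>y]\le\delta/4$ for $y=C_1\Gamma(p)+\log(4/\delta)$.

If $\imath\le y$ and $\mathcal R<2\log(T/\alpha)$, then $dP_{g,h}/dP_0\le e^yT/\alpha$. Split this event according to $E_{g,h}$, apply (15), and average over $g,h$. For every $\Delta_0>0$, we obtain

$$P_1[\mathcal R<2\log(T/\alpha)]\le\frac\delta4+\mathbb P[\Delta\le\Delta_0]+\frac{8T}{\alpha\delta}\,e^{C_1\Gamma(p)-p\Delta_0/44}.\tag{16}$$

**Step 3: the two draws are rarely close.** Let $0<u\le4/\sigma^2$, so that $\int e^{-u(g-h)^2/4}d\bar\Pi\ge1-\Delta$. The function $(g-h)/\sqrt2$ follows the prior. For $n$ independent points with law $\bar\Pi$, Lemma 1 and (14) give

$$\mathbb E(1-\Delta)^n\le\mathbb E\exp\Big(-\frac u4\sum_{t\le n}(g-h)(w_t)^2\Big)=\mathbb Ee^{-uF/2}\le\exp\big(-c(u)\,\Gamma(u\kappa\sigma^2n)\big),$$

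where $c(u)=2(1-e^{-u/2})\log(1+u)/u^2$ tends to one as $u\to0$. Fix $u$ such that $c(u)(1+\eta)\ge1+\eta/2$, and set

$$n=\lceil s/(u\kappa\sigma^2)\rceil,\qquad\Delta_0=\frac{\eta\log(1/\delta)}{8n}.$$

By (4), $\Delta_0\to0$. Hence $(1-\Delta_0)^n\ge e^{-2n\Delta_0}=\delta^{\eta/4}$ for large $T$. Markov's inequality then gives $\mathbb P[\Delta\le\Delta_0]\le\delta^{1+\eta/4}\le\delta/4$. Also, $\Delta_0\ge c_2\Gamma(s)/s$ for a constant $c_2>0$.

**Step 4: choice of window.** Take $C$ from Assumption 1 with $\epsilon=c_2/(88C_1)$. By concavity, every $p\ge Cs$ satisfies

$$C_1\Gamma(p)\le C_1\,\epsilon\,p\,\Gamma(s)/s\le p\Delta_0/88.$$

The last term of (16) is therefore at most $\frac{8T}{\alpha\delta}\exp(-c_2\,p\,\Gamma(s)/(88s))$. Since $\Gamma(s)\ge\beta\log T$, this is at most $\delta/4$ for $p=\lceil Cs\rceil$ once we enlarge $C$. □

### B.3 Proof of Corollary 1

If $\Gamma(L)<(1-\eta)\beta\log T$, the bound (5) with $n=L$ exceeds $T^{-\beta}$ for large $T$. This proves the lower bound in (7), and Theorem 2 proves the upper bound. It remains to compute $\Gamma$. Each of the estimates below implies Assumption 1.

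**Linear kernel** There are $m$ nonzero eigenvalues, so $\Gamma(s)\sim\frac12mN_0\log s$. Let $\eta\to0$ in (7).

**Matérn kernel** The eigenvalues satisfy $\lambda_j\asymp j^{-1-2\nu/m}$ (Widom, 1963). Hence $\Gamma(s)\asymp s^{m/(2\nu+m)}$, and (7) gives (ii).

**SE kernel** In one dimension, with length-scale $l$,

$$k(x,x')=\sum_{i\ge0}e_i(x)e_i(x'),\qquad e_i(x)=e^{-x^2/(2l^2)}\frac{(x/l)^i}{\sqrt{i!}}.$$

Truncating after $j$ terms gives $\lambda_{j+1}\le C^j/j!$. Conversely, $\lambda_j$ is at least the smallest eigenvalue of the Gram matrix of $e_0,\dots,e_{j-1}$. The $j\times j$ Hilbert matrix has smallest eigenvalue $e^{-O(j)}$, so $\lambda_j\ge c^j/j!$.

In $m$ dimensions, the eigenvalues are products of one-dimensional ones. A product whose indices sum to $j$ has logarithm $-j\log j+O(j)$. The number $\mathsf n(y)$ of eigenvalues at least $e^{-y}$ therefore satisfies $\mathsf n(y)\sim(y/\log y)^m/m!$. Thus

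$$\Gamma(s)=\frac{N_0}2\int_0^\infty\frac{\mathsf n(y)\,dy}{1+\sigma^2e^y/s}\sim\frac{N_0\,(\log s)^{m+1}}{2\,(m+1)!\,(\log\log s)^m}.$$

If $\Gamma(s)\asymp\log T$, then $\log\log s\sim(\log\log T)/(m+1)$. Solve for $\log s$ and let $\eta\to0$ in (7). □

### B.4 Proof of Theorem 3

Throughout this proof, the market is stationary.

**Step 1: regret and posterior variance.** Let $\omega=\mathbb E\max_aM_aZ$ for $Z\sim\mathcal N(0,I_{N_0})$. Assumption 2 says that two rows of $M$ differ, so $\omega>0$.

Condition on the features. Write $k_t=k(x_t,x_t)$ and $v=v_{t-1}(x_t)$, with $u=\sigma^{-2}$ in Lemma 1. Then $\xi(x_t)\sim\mathcal N(0,k_tI)$. Its posterior mean $\hat\xi$ given $z_1,\dots,z_{t-1}$ has law $\mathcal N(0,(k_t-v)I)$. By the full-feedback representation,

$$\mathbb Ef(a_t,x_t)=\mathbb E\,M_{a_t}\hat\xi\le\omega\sqrt{k_t-v},\qquad\mathbb E\max_af(a,x_t)=\omega\sqrt{k_t}.$$

Average over the features to obtain, with the convention $0/0=0$,

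$$\mathbb E\,r_t\ge\frac\omega2\int\frac{\mathbb E\,v_{t-1}(x)}{\sqrt{k(x,x)}}\,d\Pi(x).\tag{17}$$

**Step 2: the cost of learning.** Since $k(x,x)\le1$, (13) and (17) give $\mathbb ER(T)\ge\omega\sigma^2\Gamma(T)/N_0$.

Let $E$ be an event of probability at most $1/T$, and let $y=\sqrt{2\log T}$. We have $r_t\le2\max_a|f(a,x_t)|$ and $\mathbb E(|f(a,x_t)|-y)_+\le e^{-y^2/2}=1/T$. Hence

$$\mathbb E[R(T)\mathbf 1_E]\le2y+2N,$$

which is $o(\Gamma(T))$ by (4). For large $T$, the event $\{R(T)>\omega\sigma^2\Gamma(T)/(2N_0)\}$ must therefore have probability greater than $1/T$.

**Step 3: the cost of near ties.** Fix an integer $1\le n\le T$. With $Z_i$ as in (11), define

$$\frac{d\mathbb Q}{d\mathbb P_\infty}=\exp\Big(\Gamma(n)-\frac n{2\sigma^2}\sum_i\lambda_i|Z_i|^2\Big)\le e^{\Gamma(n)}.$$

The measure $\mathbb Q$ is a probability. Under it, the market follows the same model with a new kernel $k'$, which has eigenfunctions $\phi_i$ and eigenvalues $\lambda_i'=\lambda_i/(1+n\lambda_i/\sigma^2)\le\sigma^2/n$.

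For this kernel, Lemma 1(i) gives $\mathbb E\,v_{t-1}(x)\ge k'(x,x)/2$ for $t\le n$. By (17),

$$\mathbb E_{\mathbb Q}R(n)\ge\frac{\omega n}4\int\sqrt{k'(x,x)}\,d\Pi\ge\frac{\omega n}4\sqrt{\lambda_1'}\int|\phi_1|\,d\Pi\ge2c_3\sqrt n$$

for a constant $c_3>0$. Since $r_t\le2|\xi(x_t)|$,

$$\mathbb E_{\mathbb Q}R(n)^2\le4n^2N_0\sum_i\lambda_i'\le8\sigma^2n\,\Gamma(n).$$

The Paley–Zygmund inequality gives $\mathbb Q[R(n)>c_3\sqrt n]\ge c/\Gamma(n)$. As $R(T)\ge R(n)$,

$$\mathbb P_\infty[R(T)>c_3\sqrt n]\ge c\,e^{-\Gamma(n)}/\Gamma(n).$$

Take $n=\lfloor\min\{T,\Gamma^{-1}(\frac12\log T)\}\rfloor$. The right-hand side then exceeds $1/T$ for large $T$. Together with Step 2, this proves (8), and so $\rho(T)\ge c\,\Psi(T)$.

**Step 4: composition.** By (4), for large $T$,

$$\Psi(\Psi(T)^2)\ge\Gamma(\Psi(T)^2)\ge\min\{\Gamma(T),\tfrac12\log T\}\ge\tfrac13\log T.$$

Suppose that $\Psi(T)\le H(T)^{1-\eta}$ for some $\eta\in(0,1)$ and all large integers $T$. Since $\Psi$ is increasing, Lemma 3 gives

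$$\Psi(\Psi(T)^2)\le\Psi(\lfloor H(T)^2\rfloor)\le H(H(T)^2)^{1-\eta}=(\log T)^{1-\eta+o(1)}.$$

This contradiction proves (9). □

### B.5 Proof of Theorem 4

Within a regime, write $f(a,x)=h(x)+a\,g(x)$. Then $r_t=2|g(x_t)|\,\mathbf 1\{a_tg(x_t)<0\}$. The function $g$ is a Gaussian process with kernel $\varkappa k$, and $\varkappa>0$ by Assumption 2. Write

$$g=\sum_j\theta_j\psi_j=\sum_iA_i\cos(2\pi q_ix+\vartheta_i).$$

The variables $A_i^2/(\varkappa\mu_i)$ are independent and chi-squared with two degrees of freedom. Each step below discards events of total probability $O(T^{-2})$, uniformly over the change points. There are at most $T$ regimes.

**Step 1: size and truncation.** By Gaussian tails and a union bound, we may assume that the coefficients of $\psi_{2i-1}$ and $\psi_{2i}$ in $f(\pm1,\cdot)$ have modulus at most $2\sqrt{i\mu_i\log T}$, for all $i$ and all regimes.

The series $\sum_i\sqrt i\,s_i^{-1/4}$ converges, and $s_i>T^8$ for $i>d$. Hence, for large $T$,

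$$\|f\|_\infty+\sum_iA_i\le C\sqrt{\log T},\qquad\Big\|g-\sum_{j\le2d}\theta_j\psi_j\Big\|_\infty\le\frac1T.\tag{18}$$

**Step 2: the gap is rarely small.** Let $i_0=\lceil\log T\rceil$ and $A=\sqrt{\varkappa\mu_{41i_0}}$. The weights $\mu_i$ are nonincreasing. So each of the $40i_0$ indices $i\in[i_0,41i_0)$ has $A_i\ge A$ with probability at least $e^{-1/2}>1/2$, independently. By Hoeffding's inequality, fewer than three do so with probability at most $T^{-5}$. Discard this event in every regime. Lemma 4(ii) and (18) give, for uniform $x$,

$$\mathbb P[|g(x)|\le z\mid g]\le4z/A\qquad\text{for all }z\ge1/T.\tag{19}$$

Next, we show that

$$1/A=H(T)^{o(1)}.\tag{20}$$

Fix $\eta>0$ and let $s=\lceil H(T)^\eta\rceil$. For large $T$, the exponent $j$ in the definition of $D(s)$ is at least $2/\eta$. By Lemma 3, $s^j\ge H(T)^2\ge H(T^{42})$. Therefore

$$D(s)\ge H(H(T^{42}))=42\log T\ge41i_0.$$

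Thus $s_{41i_0}\le\lceil H(T)^\eta\rceil$, which proves (20). From now on, we condition on reward functions that satisfy (18) and (19).

**Step 3: greedy actions give unbiased estimates.** All frequencies $q_i$ are odd. So $h$, $\psi_j$, and $\operatorname{sign}\hat g_t$ each change sign under $x\mapsto x+\frac12$ modulo one, and their product integrates to zero. Here $\operatorname{sign}0=0$, which accounts for the fair coin. Given the past,

$$\mathbb E[a_ty_t\psi_j(x_t)]=\int_0^1\operatorname{sign}(\hat g_t)\,h\,\psi_j\,dx+\int_0^1g\,\psi_j\,dx=\theta_j.$$

Moreover, $|a_ty_t\psi_j(x_t)|\le\sqrt2(\|f\|_\infty+|\varepsilon_t|)$. The errors are thus martingale differences that are conditionally sub-Gaussian with variance proxy $C\log T$.

An average over $n$ consecutive rounds of one regime therefore deviates from $\theta_j$ by more than $(\log T)^2/\sqrt n$ with probability at most $2\exp(-c(\log T)^3)$. There are at most $2dT^2$ such averages, and $d=T^{o(1)}$. Discard all these deviations.

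Let $n_t$ be the number of earlier rounds in the regime that contains $t$, and suppose that $n_t\ge1$. The intervals $I_{t,j}(1),\dots,I_{t,j}(n_t)$ all contain $\theta_j$. The policy therefore selects a window of length at least $n_t$, so $\hat\theta_{t,j}\in I_{t,j}(n_t)$ and

$$|\hat\theta_{t,j}-\theta_j|\le2(\log T)^2/\sqrt{n_t}.$$

**Step 4: regret in one regime.** Given the past, apply Lemma 4(i) with $z=\log T$ to $\sum_{j\le2d}(\hat\theta_{t,j}-\theta_j)\psi_j$. Discard the exceptional events for all $t\le T$. With Step 3 and (18), this gives

$$|\hat g_t(x_t)-g(x_t)|\le\frac{B}{\sqrt{n_t}},\qquad B=4\sqrt d\,(\log T)^3.$$

A wrong action implies $|g(x_t)|\le|\hat g_t(x_t)-g(x_t)|$. Hence

$$r_t\le X_t:=\frac{2B}{\sqrt{n_t}}\,\mathbf 1\big\{|g(x_t)|\le B/\sqrt{n_t}\big\}.$$

Given the reward functions, the $X_t$ are independent and lie in $[0,2B]$. By (19), their means sum to at most $8B^2(1+\log T)/A$ over a regime.

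We have $\mathbb E\exp(X_t/(2B))\le\exp(\mathbb EX_t/B)$. By Markov's inequality, the sum over a regime exceeds twice its mean plus $6B\log T$ with probability at most $T^{-3}$. The first round of a regime costs at most $C\sqrt{\log T}$.

Thus, with probability $1-O(T^{-2})$, the regret in every regime is at most

$$C\,d\,(\log T)^7/A=H(T)^{1+o(1)}.$$

The equality follows from (20), Lemma 3, and $d=H(T^8)^{1+o(1)}$.

Finally, $\mu_i\ge c/T$ for $i\le D(T)$, so $\Gamma(T)\ge c\,D(T)\ge c\,H(T)$. Theorem 3 then gives $\rho(T)\ge c\,H(T)$. □
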